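# Quantum SDP Solvers: Nearly Optimal Dependence on Size, Sparsity, and Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a quantum algorithm for semidefinite programs (SDPs) with $m$ constraint matrices of dimension $n$ and sparsity $s$, given oracle access to their entries. For every fixed $\gamma>0$, it solves the feasibility problem to error $\epsilon$ with
$$\tilde O\Big(\sqrt s\,\big(\sqrt m+\sqrt n+\epsilon^{-1}\big)\,\epsilon^{-2-\gamma}\Big)$$
queries, and with the same number of gates if random-access gates are available. The exponents of $1/\epsilon$ attached to $\sqrt m$ and $\sqrt n$ were 10 and 12 in the work of Brandão, Kalev, Li, Lin, Svore and Wu, and 4 and 5 in that of van Apeldoorn and Gilyén. We bring both arbitrarily close to 2 at once. We also prove that $\Omega(\sqrt{sm}/\epsilon^2)$ queries are needed to produce an infeasibility certificate, as our solver does. For $m\ge n\gg s/\epsilon^3$, the solver is therefore nearly optimal in all four parameters.

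The algorithm combines a hierarchy of multiplicative weights learners with two quantum tools. One is a fermionic state that gives access to the heavy part of a Gibbs state and is never consumed. The other lists many violated constraints using a few shared copies of the light part.

## 1 Introduction

**Motivation.** Brandão, Kalev, Li, Lin, Svore and Wu [1] showed that the quantum cost of solving an SDP grows only as $\sqrt m+\sqrt n$, which is optimal [2]. Their bound is $\tilde O(s^2(\sqrt m/\epsilon^{10}+\sqrt n/\epsilon^{12}))$, where $\tilde O$ hides powers of $\log(2mn/\epsilon)$. They identified the dependence on $\epsilon$ as the main obstacle to applications. Norm bounds on the primal and dual solutions are absorbed into $1/\epsilon$, so this parameter is often large.

The additive form $\sqrt m+\sqrt n$ gains most when $m\approx n$. In that regime, a better precision exponent in only one term gives no improvement. This paper improves both.

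**The SDP approximate feasibility problem.** The input consists of $\epsilon\in(0,1)$, numbers $a_1,\dots,a_m\in[-1,1]$, and $s$-sparse Hermitian $n\times n$ matrices $A_1,\dots,A_m$ of norm at most 1. Let
$$\mathcal S_\epsilon=\{X\succeq0:\ \operatorname{tr}X=1,\ \operatorname{tr}(A_jX)\le a_j+\epsilon\ \ \forall j\in[m]\}.$$
A solver must return one of the following:

- a description of some $X\in\mathcal S_\epsilon$;
- a *certificate*, meaning a vector $y\ge0$ with $\sum_jy_j(A_j-a_jI)\succ0$, which proves $\mathcal S_0=\emptyset$.

Such a solver also solves the testing problem of [1], where the reduction from general SDPs is described.

### 1.1 Quantum SDP solvers with nearly optimal dependence on $m$, $n$, $s$, and $\epsilon$

We use the standard sparse-access form of the plain model.

**Oracle 1 (Plain model).** One unitary maps $|j,k,l\rangle\mapsto|j,k,f_{jk}(l)\rangle$, where $f_{jk}(1),\dots,f_{jk}(s)$ are distinct columns containing all nonzero entries of row $k$ of $A_j$. Two others return a specified entry of $A_j$ and the number $a_j$, in $\tilde O(1)$ bits. Inverses and controlled versions are allowed.

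Gate counts allow two-qubit gates and the *random-access gate*, which swaps a work qubit with the memory qubit named by an address register. Query counts do not depend on this assumption.

**Theorem 1 (informal; see Theorem C.2).** *For every fixed $\gamma>0$, there is a quantum solver in the plain model that uses*
$$\tilde O\Big(\frac{\sqrt s\,(\sqrt m+\sqrt n+1/\epsilon)}{\epsilon^{2+\gamma}}\Big)$$
*queries and gates. This is $\tilde O(\sqrt{s(m+n)}/\epsilon^{2+\gamma})$ whenever $m+n\ge\epsilon^{-2}$.*

**Theorem 2 (informal; see Theorem C.3).** *If $m\gg\epsilon^{-2}$ and $n\gg s/\epsilon^{3}$, every quantum solver makes $\Omega(\sqrt{sm}/\epsilon^2)$ queries.*

| Result | Queries, up to logarithmic factors |
|---|---|
| Brandão et al. [1] | $s^2(\sqrt m\,\epsilon^{-10}+\sqrt n\,\epsilon^{-12})$ |
| van Apeldoorn and Gilyén [4] | $s(\sqrt m\,\epsilon^{-4}+\sqrt n\,\epsilon^{-5})$ |
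| [4] combined with [7, 8] | $\sqrt s(\sqrt m\,\epsilon^{-4}+\sqrt n\,\epsilon^{-5})$ |
| Theorem 1 | $\sqrt s(\sqrt m+\sqrt n+\epsilon^{-1})\,\epsilon^{-2-\gamma}$ |

**Remark.** The power of the logarithm in Theorem 1 depends on $\gamma$. Without random-access gates, the gate count grows by a factor $\tilde O(\operatorname{poly}(1/\epsilon))$. Theorem 2 concerns producing a certificate, and we do not claim it for the bare decision problem.

### 1.2 Related works on quantum SDP solvers

The first quantum solvers [2, 3] scaled as $\sqrt{mn}$. The fast quantum OR lemma of [1] made the dependence additive, and [4] lowered the precision exponents. The recent comparison in [5], which gives a classical solver with additive dependence, still lists [4] as the best quantum bound.

Square-root dependence on sparsity comes from work on sparse block-encodings and Hamiltonian simulation, by Low [6] and, with polylogarithmic overhead, in [7, 8]. That ingredient is not our contribution.

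More is known for zero-sum games, which correspond to diagonal matrices. Bouland et al. [9] obtain $\tilde O(\sqrt{m+n}\,\epsilon^{-2.5}+\epsilon^{-3})$, and Gao et al. [10] obtain $\tilde O(\sqrt{m+n}\,\epsilon^{-2.5})$. A bound $\tilde O((m+n)\epsilon^{-4/3})$ appears in [11], and a lower bound $\Omega(\sqrt{(m+n)/\epsilon})$ for $m,n\ge1/\epsilon$ is reported in [12]. The algorithms of [9, 10] store the heavy coordinates of a Gibbs distribution classically. This is unavailable for SDPs, since writing down one eigenvector takes time $n$.

### 1.3 Techniques

We start from a familiar scheme: a matrix player runs multiplicative weights against about $\epsilon^{-2}$ randomly sampled constraints [13, 5]. Three changes make it fast.

**A hierarchy of learners.** Quantum search is cheaper per item when many items are found together. We therefore want to know, at the start of a long block of steps, which constraints might be sampled during it.

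We run learners on several time scales, all reacting to the same combined play. The guarantee of a fast learner prevents the weights of the next slower learner from growing much within a block. Peng and Zhang [14] use a related hierarchy for width reduction in low-memory online learning. On the matrix side, we replace the exponential inside a block by a resolvent, so that one Gibbs state serves the whole block.

**A reusable Gibbs state.** We split the Gibbs state into a heavy part, with eigenvalues above about $\epsilon^2$, and a light part. Such splittings are used in [9, 10], in quantum summation [15], and in trace estimation [16]. The light part is cheap to prepare.

For the heavy part, we fill the heavy eigenspace with fermions. A one-particle operator supported on a filled subspace acts as multiplication by its trace, so the filled state can be used indefinitely. Reusable readout of gapped ground states and of thermal states is studied in [17, 18]. Our construction needs no spectral gap or mixing assumption.

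**Listing many violations.** The OR lemma [19, 1] leads to one violated constraint, whereas we need up to $\epsilon^{-2}$ of them. We run many Grover searches in parallel. Their accesses to the heavy part combine with square-root savings, as in the estimation of many observables [20, 21].

For the light part, the searches share copies of a state and test them with smooth thresholds, in the spirit of gentle measurement [22]. Only constraints near a threshold disturb the copies. A conserved quantity of the Grover iteration bounds the amplitude on those constraints.

### 1.4 Open questions

- Can the factor $\epsilon^{-\gamma}$ be replaced by logarithms?
- What is the complexity when $m+n\ll\epsilon^{-2}$, or when only a yes/no answer is required?
- Is the term $\sqrt{sn}/\epsilon^2$ necessary when $n\gg m$?
- Does the method extend to the quantum input model of [1]?

**Organization of the appendices.** Appendix A gives the master algorithm. Appendix B proves the parallel estimation and search lemmas. Appendix C assembles the solver and proves the lower bound. Appendix D constructs the reusable Gibbs state.

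## A Feasibility of SDPs

Replace $A_j$ by $(A_j-a_jI)/2$ and $\epsilon$ by $\epsilon/2$, so that all $a_j=0$.

**Parameters.** Fix an integer $L\ge1/\gamma$ and a sufficiently large constant $C_L$. Set
$$\Gamma=\lceil C_L\ln(2mn/\epsilon)\rceil,\qquad b=\big\lceil(2\Gamma^{2L+3}/\epsilon)^{1/L}\big\rceil,\qquad\beta=b^L,\qquad\eta=\frac1{\Gamma\beta},$$
$$T_l=b^l/\eta,\qquad K=T_L=\Gamma\beta^2,\qquad\eta_l=\eta\Gamma^{-l}.$$
Let $\mu_l=\Gamma^{-l-1}b^{l-L}$ for $1\le l\le L$, and $\mu_{L+1}=\Gamma^{-L-2}$. Then $\beta=\tilde O(1/\epsilon)$, and
$$K\eta^2=1/\Gamma,\qquad\ln\big((m+n)/\mu_l\big)\le\Gamma/4.\tag{A.1}$$

**One phase.** Phase $r$ starts from a nonnegative combination $H_r$ of the $A_j$ with $\operatorname{tr}e^{-H_r}\le n2^{-r}$. It has steps $t=0,\dots,K-1$. Step $t$ produces a matrix $X_t\succeq0$ and a random set $S_t\subseteq[L]\times[m]$. Put $M_t=\sum_{(l,j)\in S_t}A_j$. An interval as a subscript denotes a sum over that interval.

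Level $l\in[L]$ divides time into *epochs* of length $T_l$, and each epoch into *blocks* of length $T_{l-1}$. With $e$ and $t_0$ the starts of its current epoch and block, define
$$w_{l,t}(j)=\frac{\mu_l}m\exp\big(\eta_l\operatorname{tr}(A_jX_{[e,t)})\big),\qquad G_{l,t}=\frac{\mu_l}n\exp\big(-\eta_lM_{[e,t_0)}\big).$$
Level $L+1$ has a single block $[0,K)$, no weights $w$, and the fixed matrix $G_{L+1,t}=\mu_{L+1}2^re^{-H_r}/n$. Thus a block of level $l+1$ is an epoch of level $l$. For all $l\le L+1$, let
$$D_{l,t}=\eta_lM_{[t_0,t)},\qquad R_{l,t}=(I+D_{l,t})^{-1},\qquad X_t=\sum_{l=1}^{L+1}R_{l,t}G_{l,t}R_{l,t}.$$

**Oracle A.1 (Sampling constraints).** Conditioned on the past, the events $(l,j)\in S_t$ are pairwise independent. Their probabilities $p_{l,t}(j)$ satisfy $\sum_{l,j}|p_{l,t}(j)-w_{l,t}(j)|\le\eta$.

**Proposition A.1.** *With probability at least $1-(2L+8)/\Gamma$, the following hold.*

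1. *Each level-1 block receives at most $2T_0$ samples, counted over all levels.*
2. *For all $l$ and $t$,*
$$D_{l,t}\succeq-\tfrac14I,\quad\operatorname{tr}G_{l,t}\le1,\quad\operatorname{tr}X_t\le1,\quad\sum_l\|w_{l,t}\|_1\le\frac1\Gamma,\quad w_{l,t}\le e^{1/4}w_{l,t_0}.$$
3. *For all $j$, $\operatorname{tr}(A_jX_{[0,K)})\le\Gamma/(4\eta_L)$.*

*Oracle A.1 is needed only while items 1 and 2 hold.*

*Proof.* The Golden–Thompson inequality and $e^{-x}\le(1+x)^{-1}$ give
$$\operatorname{tr}e^{-H-D}\le\operatorname{tr}\big(e^{-H}(I+D)^{-1}\big)\qquad\text{for }D\succ-I.\tag{A.2}$$
Suppress $t$ and consider the potential
$$\Phi=\sum_{l\le L+1}\Gamma^l\operatorname{tr}(G_lR_l)+\sum_{l\le L}\Gamma^l\|w_l\|_1.$$
Split each step into an *update*, which increases $t$ with all $e,t_0$ held fixed, and a *renewal*, which advances $e,t_0$ where appropriate. After each of these, stop if item 1 has failed or $\Phi>1$.

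*Consequences of not having stopped.* Item 1 gives $\|D_1\|\le2/\Gamma\le1/4$. Suppose $D_l\succeq-I/4$. By (A.2),
$$\frac{\mu_l}n\operatorname{tr}\exp(-\eta_lM_{[e,t)})\le\operatorname{tr}(G_lR_l)\le1.$$
By (A.1), $\eta_lM_{[e,t)}\succeq-\Gamma I/4$, which says $D_{l+1}\succeq-I/4$. This proves the first bound of item 2 by induction.

It follows that $\operatorname{tr}X_t\le\frac43\sum_l\operatorname{tr}(G_lR_l)\le1$. Also $\operatorname{tr}G_l\le1$, since $R_l=I$ at the start of a block. The bound on $\sum_l\|w_l\|_1$ is immediate from $\Phi\le1$.

Next, $w_l(j)\le1$ and (A.1) give $\eta_l\operatorname{tr}(A_jX_{[e,t)})\le\Gamma/4$. For $l<L$, this bounds the growth of $w_{l+1}$ within its block by $e^{1/4}$. For $l=L$, after the last update, it is item 3. The growth of $w_1$ within a block is at most $e^{\eta_1T_0}=e^{1/\Gamma}$. It remains to bound the probability of stopping.

*Renewals.* By (A.2), starting a new block within an epoch does not increase $\Phi$. Starting an epoch at level $l$ adds at most $2\Gamma^l\mu_l$, and there are $b^{L-l}$ such epochs. Together with the initial term of level $L+1$, these contributions total at most $(2L+1)/\Gamma$.

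*Updates.* Put $E=\eta_lM_t$ and $X^{(l)}=R_lG_lR_l$. If $|S_t|\le2T_0$, then $\|E\|\le1/4$, so the new resolvent $R_l'$ is positive with norm at most 2. The identity $R_l'=R_l-R_lER_l+R_lER_l'ER_l$ gives
$$\operatorname{tr}(G_lR_l')\le\operatorname{tr}(G_lR_l)-\eta_l\operatorname{tr}(X^{(l)}M_t)+2\eta_l^2|S_t|^2\operatorname{tr}X^{(l)}.\tag{A.3}$$
If $|S_t|>2T_0$, the process stops, and we define the left side to be zero. Then (A.3) still holds: with $x=\eta_l|S_t|$, its right side is at least $(\frac34-x+2x^2)\operatorname{tr}X^{(l)}\ge0$.

We have $\mathbb E|S_t|\le1$, and pairwise independence gives $\operatorname{Var}|S_t|\le1$. Since $\Gamma^l\eta_l=\eta$, the expected change in the matrix terms of $\Phi$ is at most
$$-\eta\sum_{l,j}p_l(j)\operatorname{tr}(A_jX_t)+4\eta^2.$$
Using $e^x\le1+x+x^2$ for $|x|\le1$, the change in the weight terms is at most
$$\eta\sum_{l,j}w_l(j)\operatorname{tr}(A_jX_t)+\eta^2.$$
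The first-order terms cancel up to $\eta^2$, so the drift is at most $6\eta^2$ per step.

The stopped potential is nonnegative and has expectation at most $(2L+7)/\Gamma$. By Markov's inequality, this also bounds the probability of stopping with $\Phi>1$. Finally, Chebyshev's inequality for the stopped martingale of sample counts shows that a given level-1 block violates item 1 with probability at most $1/T_0$. There are $\beta=T_0/\Gamma$ such blocks. ∎

**Algorithm 1 (Master algorithm).** Set $H_0=0$. For $r=0,\dots,\lfloor\log_2n\rfloor$:

1. Run phase $r$, and estimate every $\operatorname{tr}X_t$ within $\mu_{L+1}/16$.
2. If all estimates are at least $3\mu_{L+1}/16$, return $X_{[0,K)}/\operatorname{tr}X_{[0,K)}$.
3. Otherwise, choose $t$ with a smaller estimate and set $H_{r+1}=H_r+D_{L+1,t}$.

If the loop ends, return the coefficients of the last $H_{r+1}$ as a certificate.

**Theorem A.2.** *Algorithm 1 is correct with probability at least $0.99$.*

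*Proof.* For large $C_L$, Proposition A.1 holds in all phases with this probability.

In step 2, $\operatorname{tr}X_{[0,K)}\ge K\mu_{L+1}/8$. By item 3, every constraint value of the output is at most
$$\frac{2\Gamma}{\eta_LK\mu_{L+1}}=\frac{2\Gamma^{2L+3}}\beta\le\epsilon.$$

In step 3, the matrices of level $L+1$ satisfy $\operatorname{tr}(GR^2)\le\mu_{L+1}/4$ and $\operatorname{tr}G\le\mu_{L+1}$. Cauchy–Schwarz gives $\operatorname{tr}(GR)\le\mu_{L+1}/2$. By (A.2), $\operatorname{tr}e^{-H_{r+1}}\le n2^{-r-1}$. After the last phase this is less than 1, so $H_{r+1}\succ0$. ∎

## B Parallel estimation and search

### B.1 Preliminaries

An error is *negligible* if it can be made at most $(\epsilon/2mn)^c$, for any constant $c$, at polylogarithmic overhead. Our circuits have size polynomial in $mn/\epsilon$, so negligible errors remain negligible when summed. We suppress them in statements about circuits. The symbol $\lambda$ denotes a sufficiently large polylogarithm.

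A *block-encoding of $Y$ with normalization $\alpha$* is a unitary having $Y/\alpha$ as a designated block. *Time* counts gates and uses of a block-encoding of $\bigoplus_jA_j$, or its complex conjugate, with constant normalization. We include $A_0=I$.

**Fact B.1 ([23]).** *Block-encodings can be multiplied and combined linearly, with normalizations multiplying and adding. Given a block-encoding of $Y$ with normalization $\alpha$:*

- *(a) If $Y$ is Hermitian, $\tilde O(\alpha|t|+1)$ uses implement $e^{\mathrm itY}$.*
- *(b) $\tilde O(1+\alpha/\alpha')$ uses block-encode a contraction $Y'$ that equals $Y/\alpha'$ whenever $\|Y\|\le\alpha'/2$. If $Y$ is Hermitian, so is $Y'$, whether or not this bound holds.*
- *(c) If the nonzero singular values of $Y$ are at least $\sigma$, then $\tilde O(\alpha/\sigma)$ uses implement its polar isometry, the reflection about its kernel, or a block-encoding of its pseudoinverse with normalization $O(1/\sigma)$.*

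**Smooth steps.** Integrating the standard bump function gives $\chi:\mathbb R\to[0,1]$ with $\chi=1$ on $(-\infty,-1]$, $\chi(x)+\chi(-x)=1$, and $|\chi^{(r)}|\le C^r(r!)^2$.

Let $1/\delta=\tilde O(1)$. On an interval of polynomial length, extend $\chi((x-\theta)/\delta)$ periodically by adding an upward step outside the interval. Repeated integration by parts bounds its $r$th Fourier coefficient, of frequency $\omega_r$, by $O(e^{-c\sqrt{\delta|\omega_r|}}/(1+|r|))$. The coefficients therefore have absolute sum $\tilde O(1)$, and frequencies up to $O(\delta^{-1}\ln^2(1/\nu))$ suffice for error $\nu$.

By Fact B.1(a), this function of a Hermitian $Y$ can be block-encoded with normalization $\tilde O(1)$ and $\tilde O(\alpha+1)$ uses. The same argument applies to the products of smooth cutoffs and decaying exponentials in Appendix D.

**Definition B.2 (Access to a matrix).** A matrix $X=X^h+X^\ell$ is *$(\mathcal T_h,\mathcal T_\ell)$-accessible* if the following hold for a known $\kappa=\tilde O(1)$.

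- **Heavy part.** We hold a *catalyst*, a register supported on a subspace $\mathcal C$. For any Hermitian contraction $Y$, a circuit of time $\mathcal T_h$ with one use of a block-encoding of $Y$ block-encodes a Hermitian operator that acts on $\mathcal C$ as the scalar $\operatorname{tr}(X^hY)/\kappa$.
- **Light part.** A circuit of time $\mathcal T_\ell$ prepares a pure state $\psi$ on $\tilde O(1)$ qubits. For a flag projector $\Pi$, it satisfies $\langle\psi|\Pi\otimes Y|\psi\rangle=\operatorname{tr}(X^\ell Y)/\kappa$ for all $Y$.

For the rest of this appendix, $X$ is $(\mathcal T_h,\mathcal T_\ell)$-accessible.

### B.2 Estimating many expectation values

The next two lemmas adapt the method of [20, 21]. Consider $q$ registers holding pairs $(j_i,t_i)$ with $|t_i|\le\tau$. Call a basis state *balanced* if $\|\sum_it_iA_{j_i}\|\le\lambda\tau\sqrt q$. If the $t_i$ are given independent random signs, the matrix Rademacher inequality [24] shows that balance fails with probability at most $2ne^{-\lambda^2/2}$.

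**Lemma B.3.** *In time $\tilde O((\tau\sqrt q+1)(\sqrt q+\mathcal T_h+\mathcal T_\ell))$, one can apply a diagonal unitary whose phase on balanced states is $\exp(\mathrm i\sum_it_i\operatorname{tr}(XA_{j_i}))$. The catalyst is unchanged on all inputs, balanced or not. For $X^h$ in place of $X$, the term $\mathcal T_\ell$ is absent.*

*Proof.* Controlled on the registers, block-encode $Y=\sum_it_iA_{j_i}$ with normalization $q\tau$. Fact B.1(b) with $\alpha'=2\lambda\tau\sqrt q$ gives a Hermitian $Y'$ in time $\tilde O(\sqrt q)$. Definition B.2 turns this into a block-encoding of the scalar $\operatorname{tr}(XY')$ with normalization $2\kappa$. Evolve under it for time $\alpha'$. On every basis state this applies a phase, and on balanced states it is the stated one. ∎

A *pointer* is a register initialized with amplitudes proportional to $e^{-\sigma^2t^2}$ on a symmetric grid, where $1/\sigma=\tilde O(1)$. To point it at a number $z$, apply $e^{\mathrm itz}$ when $|t|\le\lambda/\sigma$, and then apply the inverse Fourier transform. By Poisson summation, the amplitude at $x$ becomes proportional to $e^{-(x-z)^2/4\sigma^2}$. We take an output grid of range $\tilde O(\tau+1)$ and negligible spacing.

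**Lemma B.4.** *Given indices $j_1,\dots,j_q$, possibly repeated, one can output the numbers $\tau\operatorname{tr}(XA_{j_i})+\xi_i$, where the $\xi_i$ are independent $N(0,\sigma^2)$ variables. The time is $\tilde O(q+(\tau\sqrt q+1)(\sqrt q+\mathcal T_h+\mathcal T_\ell))$.*

*Proof.* Use $q$ pointers and measure them. Their initial distribution is invariant under independent sign changes, so Lemma B.3 applies all the phases at once. ∎

### B.3 Phases from shared copies

Let $\tau\ge1$ and $1/\delta=\tilde O(1)$. A *bank* is the state $\Psi=\psi^{\otimes k}$, where $k=\tilde O(\tau^2)$ is chosen below. Put
$$\ell_j=\tau\operatorname{tr}(X^\ell A_j),\qquad\hat\ell_j=\frac{\tau\kappa}k\sum_{r=1}^k(\Pi\otimes A_j)^{(r)}.$$
An *item* is a pair $\omega=(j,x)$ of an index and a pointer value. For a threshold $\theta$, define
$$\hat\chi_\omega=\chi\big((x+\hat\ell_j-\theta)/\delta\big),\qquad\bar\chi_\omega=\langle\Psi|\hat\chi_\omega|\Psi\rangle.$$
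The operator $\hat\chi_\omega$ has a block-encoding of time $\tilde O(\tau)$ and normalization $\tilde O(1)$.

An item is *near* $\theta$ if $|x+\ell_j-\theta|\le2\delta$, and otherwise it is *far*. By Hoeffding's inequality, a far item has $\hat\chi_\omega\Psi=\Psi$ if it lies below $\theta$, and $\hat\chi_\omega\Psi=0$ if it lies above.

**Lemma B.5.** *Let $0<\alpha\le\pi$ and $u\ge1$, and let $\varsigma\in\{\pm1\}^q$ be uniformly random. There is a circuit, using $\tilde O(1)$ banks and time*
$$\tilde O\big(\tau q+(\alpha\sqrt u+1)\tau\mathcal T_\ell\big),$$
*with the following property. Fix a basis state of $q$ items, at most $u$ of them near $\theta$. For all but a negligible fraction of $\varsigma$, the circuit multiplies it by $\exp(\mathrm i\alpha\sum_i\varsigma_i\bar\chi_{\omega_i})$ and restores the banks.*

*Proof.* Put $Y=\sum_i\varsigma_i\hat\chi_{\omega_i}$, $\bar Y=\langle\Psi|Y|\Psi\rangle$, and $Z_i=\hat\chi_{\omega_i}-\bar\chi_{\omega_i}$. Let $p$ be a large multiple of $\log(2mn/\epsilon)$.

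*Concentration.* Expand $\mathbb E_\varsigma\langle\Psi|(Y-\bar Y)^{2p}|\Psi\rangle$ into words in the $Z_i$. Only words in which every letter occurs an even number of times survive. At most $(2pu)^p$ of these use only near items, and each has norm at most 1.

In any other word, consider the rightmost far letter $Z$. Approximate each letter to its right, within error $\nu$, by a Fourier sum with frequencies at most $\Omega$. The coefficient sums are at most some $\Sigma=\tilde O(1)$ that does not depend on $\nu$.

Each $e^{\mathrm it\hat\ell_j}$ is a tensor power of a one-copy unitary. A product of at most $2p$ of them therefore maps $\Psi$ to a state $\varphi^{\otimes k}$ with $\|\varphi-\psi\|\le2p\Omega\tau\kappa/k$. This shifts the mean of every $\hat\ell_j$ by at most $4p\Omega\tau^2\kappa^2/k$. Choose $k$ so that the shift is at most $\delta/2$ and
$$2\exp\big(-k\delta^2/(8\tau^2\kappa^2)\big)\le\nu^2.$$
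Hoeffding's inequality then gives $\|Z\varphi^{\otimes k}\|\le2\nu$, so the word contributes $O(p\nu\Sigma^{2p})$.

There are at most $q^{2p}$ words. A choice with $\ln(1/\nu)=\tilde O(1)$ makes these contributions total at most 1, and it permits $\Omega=\tilde O(1)$ and $k=\tilde O(\tau^2)$. Put $v=4\sqrt{pu}$. By Markov's inequality, the spectral weight of $\Psi$ on $|Y-\bar Y|>v$ has expectation at most $4^{-p}$. Fix $\varsigma$ for which this weight is negligible.

*Extracting the mean.* Put $N=\lceil4\alpha v\rceil$ and $\xi=\alpha/N$. Let $Y_0,\dots,Y_p$ be copies of $Y$ on separate banks. They commute and have independent outcomes.

Let $h(x)$ be the degree-$(2p+1)$ Taylor polynomial of $\arcsin$, evaluated at $\sin x$. Then $h(x)=x$ up to negligible error for $|x|\le1/2$, and the Fourier coefficients of $h$ have absolute sum at most $\pi/2$. Define
$$F=e^{\mathrm i\xi Y_0}\sum_{r=0}^p\frac{\mathrm i^r}{r!}\prod_{a=1}^rh\big(\xi(Y_a-Y_0)\big).$$
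This is a combination of evolutions under the $Y_a$ with coefficient sum at most $e^{\pi/2}<5$.

Except with negligible probability, all arguments of $h$ lie in $[-1/2,1/2]$. Conditioned on $Y_0$, the $r$th product then has mean $(\xi(\bar Y-Y_0))^r$. Hence the expectation of $F$ in the banks is $e^{\mathrm i\xi\bar Y}$, up to negligible error.

A block-encoding of $F/5$ therefore returns the banks and ancillas to their initial state with amplitude $e^{\mathrm i\xi\bar Y}/5$. Oblivious amplitude amplification [23] raises the modulus to 1 with $O(1)$ reflections about that initial state. Repeat this $N$ times.

*Cost.* One repetition evolves under the $Y_a$ for time $\tilde O(\xi)$, which costs $\tilde O(\tau(q\xi+1))$. To reflect about $\Psi$, note that it spans the kernel of
$$k^{-1/2}\sum_r|r\rangle\otimes(I-|\psi\rangle\langle\psi|)^{(r)},$$
whose nonzero singular values are at least $k^{-1/2}$. By Fact B.1(c), a reflection costs $\tilde O(\tau\mathcal T_\ell)$. ∎

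### B.4 Listing all violated constraints

**Lemma B.6.** *Let $\tau\ge1$ and $z_j=\tau\operatorname{tr}(XA_j)+c_j$, where the offsets $|c_j|=\tilde O(\tau)$ are computable in time $\mathcal T_c$. Suppose at most $q$ indices have $z_j\ge-1$. Then one can output $\tilde O(q)$ indices that include every $j$ with $z_j\ge0$, leaving the catalyst unchanged, in time*
$$\tilde O\Big(\sqrt m\,\tau\mathcal T_h+\sqrt{mq}\,(\tau+\mathcal T_c)+\tau(\tau+\sqrt q)\,\mathcal T_\ell\Big).$$

*Proof.* If $m\le q$, output all indices. Otherwise round $q$ up to a power of two. Call $j$ *live* if $z_j\ge-1$, and a *target* if $z_j\ge0$. We describe a trial that outputs $q$ indices and finds any fixed target with constant probability. Logarithmically many trials, each with fresh banks, prove the lemma. The catalyst is used only through Lemma B.3, so even a failed trial preserves it.

**Step 1: buckets and groups.** Choose powers of two $N\le16q$ and $g$ with $m\le qNg=O(m)$, taking $g=1$ unless $N=16q$. Pad with non-live indices. Use a random affine permutation of $\mathbb F_{qNg}$ to divide the indices into $q$ *buckets*, each made of $N$ *groups* of size $g$.

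By pairwise independence, some group contains two live indices with probability at most $1/32$. The bucket of a fixed target contains more than 16 live indices with probability at most $1/16$. Assume neither event occurs.

A group is *empty* if it has no live index. It is *hot* if its live index has $z_j\ge-1/2$, and *warm* otherwise.

Let $E_j$ be the unitary that prepares a pointer and points it at $z_j-\ell_j=\tau\operatorname{tr}(X^hA_j)+c_j$, with error at most $\delta$. We take $\delta=1/(100P)$, where $P=1+\log_2N$.

**Step 2: finding the live index of a hot group.** We construct a unitary FIND. Its input is one group from each bucket, at most $\lambda$ of them warm. It writes down a member of each group, and for every hot group this member is the live index. It may leave garbage. If $g=1$, this is trivial and needs no promise.

For $g>1$, assign the buckets independently at random to $10\lambda$ classes, each with its own bank. Within each group, run exact Grover search for a single marked index. A marking step has three parts:

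1. Apply $E_j$ in all buckets of the class together, using Lemma B.3 for $X^h$.
2. Apply $\exp(\mathrm i\pi(1-\hat\chi_\omega))$ with threshold $-3/4$, one bucket at a time.
3. Undo the $E_j$.

Suppose a class contains no warm group. Then all its items are far from $-3/4$. Each marking step therefore marks exactly the live indices and restores the bank and pointers. The pointers keep their symmetric distribution, so Lemma B.3 applies throughout.

A given hot group shares its class with a warm group with probability at most $1/10$. Repeat with logarithmically many independent assignments and separate workspaces, and take the most frequent answer in each bucket.

**Step 3: an ideal search in one bucket.** For $p\in[P]$, set $\theta_p=-1/4+5p\delta$. Let $\alpha_p=\pi2^{-p}$ for $p<P$ and $\alpha_P=\pi2^{1-P}$, so that $\sum_p\alpha_p=\pi$. Define
$$\phi(\omega)=\sum_p\alpha_p\bar\chi^{(p)}_\omega\in[0,\pi],$$
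where $\bar\chi^{(p)}$ uses threshold $\theta_p$. Up to negligible error:

- $\phi=0$ on the state $E_j|0\rangle$ if $j$ is a target;
- $\phi=\pi$ on $E_j|0\rangle$ if $z_j<-1/2$;
- $\phi\ge\pi2^{-p}$ on items near $\theta_p$, for $p<P$.

The bucket holds a group label and a pointer. Let $O$ act as $E_j^\dagger e^{\mathrm i\phi(j,\cdot)}E_j$ on a hot group with live index $j$, and as $-I$ on other groups. Let $v_0$ be the uniform superposition of groups with pointer $|0\rangle$, and put
$$\mathsf R=I-2v_0v_0^\dagger,\qquad v_t=(\mathsf RO)^tv_0.$$
On groups that are not hot, the pointer stays in $|0\rangle$.

Suppose the bucket has $d$ nonempty groups, and let $\mathsf P$ project onto them. By unitarity,
$$\|v_{t+1}-v_t\|=\|v_1-v_0\|=\|Ov_0+v_0\|\le2\sqrt{d/N}.\tag{B.1}$$
Since $(O-I)v_t=\mathsf R(v_{t+1}-v_t)-2\langle v_0,v_t\rangle v_0$, we obtain
$$\|\mathsf P(O-I)v_t\|^2\le16d/N.\tag{B.2}$$
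The probability of a warm group is therefore $O(d/N)$ at every time. An item near $\theta_p$, for $p<P$, has $|e^{\mathrm i\phi}-1|\ge2^{-p}$. So (B.2) also shows that, after applying $E_j$, the probability of being near $\theta_p$ is $O(4^pd/N)$.

Now suppose $d\le16$. Let $e$ be the basis state of a target's group with pointer $|0\rangle$. Since $Oe=e$,
$$\langle e,v_{t+1}\rangle=\langle e,v_t\rangle+\frac2{\sqrt N}\langle v_0,v_{t+1}\rangle.$$
By (B.1), $\operatorname{Re}\langle v_0,v_t\rangle\ge1/2$ for $t\le t_*=\lfloor\sqrt N/16\rfloor$. Hence $\operatorname{Re}\langle e,v_{t_*}\rangle\ge(1+t_*)/\sqrt N\ge1/16$.

**Step 4: running the buckets together.** Choose independent random signs $\varsigma_i$. Bucket $i$ runs the ideal search if $\varsigma_i=1$, and its complex conjugate otherwise. Conjugation reverses every oracle phase but changes no measurement probability.

The ideal buckets are independent, and their values of $d$ sum to at most $q$. Chernoff's bound gives two facts at each iteration, except with negligible probability:

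- If $g>1$, at most $\lambda$ buckets hold warm groups, because $N=16q$.
- At most $u_p=\tilde O(4^pq/N+1)$ buckets hold items near $\theta_p$. For $p=P$ this is trivial.

Implement one simultaneous application of the oracles $O$ as follows:

1. Apply FIND.
2. Apply all $E_j$, or their conjugates, using Lemma B.3 for $X^h$.
3. For each $p$, apply Lemma B.5 with $\theta_p$, $\alpha_p$ and $u_p$, using banks separate from those of FIND.
4. Undo the $E_j$, and then undo FIND.

Consider this circuit on the ideal state. FIND is correct on hot groups. On any other group, every member has $z_j<-1/2$, so the intended middle operations give $-1$ whichever member was written down. Their action is thus independent of the garbage, and FIND is undone correctly.

Before each middle operation, the ideal distribution of basis states is independent of $\varsigma$. Lemmas B.3 and B.5 therefore have negligible expected error on that state. Summing these errors along the ideal computation shows that the real computation stays negligibly close to it.

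After $t_*$ iterations, measure the groups and run FIND once more. By Step 3, this outputs the fixed target with constant probability.

**Step 5: cost.** There are $\tilde O(\sqrt{Ng})=\tilde O(\sqrt{m/q})$ parallel pointer and marking steps. Each costs $\tilde O(\tau\sqrt q\,\mathcal T_h+q(\tau+\mathcal T_c))$.

Since $\alpha_p\sqrt{u_p}=\tilde O(\sqrt{q/N}+1)$ and $N\le16q$, the calls to Lemma B.5 cost
$$\sqrt N\cdot\tilde O\big(\tau q+(\sqrt{q/N}+1)\tau\mathcal T_\ell\big)=\tilde O\big(\tau\sqrt{mq}+\tau\sqrt q\,\mathcal T_\ell\big).$$
Preparing the banks costs $\tilde O(\tau^2\mathcal T_\ell)$. ∎

## C Quantum SDP solver in the plain model

### C.1 The solver

The following statement is known [7, 8]. We include a short proof to make the gate count explicit. Like [7], it inverts an auxiliary matrix.

**Lemma C.1.** *An $s$-sparse Hermitian $A$ with $\|A\|\le1$ can be block-encoded with constant normalization using $\tilde O(\sqrt s)$ queries and gates.*

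*Proof.* Put $g_{xy}^2=\min(1,\sqrt s|A_{xy}|)$ and $d_{xy}=A_{xy}/g_{xy}^2$, with $d_{xy}=s^{-1/2}$ when $A_{xy}=0$. Define
$$T|x\rangle=\sum_yg_{xy}|x,y\rangle,\qquad D|y,x\rangle=d_{xy}|x,y\rangle.$$
Then $D$ is Hermitian, $T^\dagger DT=A$, $\|D\|\le1$ and $\|DT\|^2\le2$. Both $T$ and $D^{-1}$ have block-encodings with normalization $\sqrt s$ that use $O(1)$ queries. Direct multiplication verifies
$$\begin{pmatrix}\mathrm iI&T^\dagger\\T&-D^{-1}\end{pmatrix}^{-1}=\begin{pmatrix}I\\DT\end{pmatrix}(\mathrm iI+A)^{-1}\begin{pmatrix}I&T^\dagger D\end{pmatrix}-\begin{pmatrix}0&0\\0&D\end{pmatrix}.$$
The right side has norm at most 4. Fact B.1(c) thus block-encodes $(\mathrm iI+A)^{-1}$ at cost $\tilde O(\sqrt s)$. Invert once more and subtract $\mathrm iI$. ∎

**Theorem C.2.** *Fix $\gamma>0$. Given Oracle 1, a quantum algorithm returns a certificate or a description of some $X\in\mathcal S_\epsilon$ with probability at least $0.96$, using*
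$$\tilde O\big(\sqrt s\,(\sqrt m+\sqrt n+1/\epsilon)\,\epsilon^{-2-\gamma}\big)$$
*queries and gates. The output has $\tilde O(\epsilon^{-2})$ bits. From the description, a copy of $X$ can be prepared with $\tilde O(\sqrt{sn}/\epsilon)$ queries and gates.*

*Proof.* We implement Algorithm 1, cutting off any subroutine that exceeds its time bound. Put $W=\sqrt m+\sqrt n+\beta$. By Lemma C.1, one unit of time costs $\tilde O(\sqrt s)$ queries and gates. We argue as long as items 1 and 2 of Proposition A.1 hold.

**Access to the iterates.** Store the samples in an array, in order of arrival. By item 1, the matrix $-\ln G_{l,t}$ has a block-encoding of time $\tilde O(1)$ and normalization $\tilde O(b^l)$, for $l\le L$. For $-\ln G_{L+1,t}$ and all $D_{l,t}$, normalization $\tilde O(\beta)$ suffices.

At the start of each block, prepare the catalyst of Theorem D.1 for $G_{l,t}$, and keep it until the phase ends. This costs $\tilde O(b^l\beta\sqrt n)$ for $l\le L$, and $\tilde O(\beta^2\sqrt n)$ for $l=L+1$.

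To access an average of past matrices $X_t$, select $t$ and $l$ in superposition and use the corresponding catalyst. Every average over a past interval, scaled by any factor in $[0,1]$, is then accessible with
$$\mathcal T_h=\tilde O(\beta),\qquad\mathcal T_\ell=\tilde O(\beta+\sqrt n).$$

**The sampling rule.** For each $l$ and $t$, independently draw a pairwise independent hash function $U_{l,t}:[m]\to(0,1]$. Its values are uniform on a grid of negligible spacing.

Split $[e,t)$ into $[e,t_0)$ and the $O(\log K)$ dyadic intervals that make up $[t_0,t)$, as in the binary-tree method for prefix sums [25]. For every triple $(l,j,t)$, attach a fresh $N(0,\sigma^2)$ variable to each piece, and let $\xi$ be their sum. Include $(l,j)$ in $S_t$ exactly when
$$U_{l,t}(j)\le w_{l,t}(j)\,e^{\xi-\operatorname{Var}(\xi)/2}.\tag{C.1}$$
Choose $1/\sigma=\tilde O(1)$ so that, except with negligible probability, every $\xi$ is at most $1/4$.

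The exponential factor in (C.1) has mean 1, and the randomness used at step $t$ is independent of earlier steps. So the rule satisfies Oracle A.1. By item 2 of Proposition A.1, it can accept only if
$$U_{l,t}(j)\le2w_{l,t_0}(j).\tag{C.2}$$
This condition can be checked at the start of the block.

**Algorithm 2 (One block of level $l\le L$).** Put $q=T_{l-1}$ and $\tau=b^l$.

1. Draw the hash functions for the block, and define $u_j=\min_tU_{l,t}(j)$. Apply Lemma B.6 to $z_j=\ln(2w_{l,t_0}(j)/u_j)$.
2. For each listed $j$, use Lemma B.4 to find $\tilde w(j)$ within a factor $3/2$ of $w_{l,t_0}(j)$. Find all $t$ in the block with $U_{l,t}(j)\le3\tilde w(j)$. Call these pairs $(j,t)$ *candidates*.
3. Use Lemma B.4 to estimate $\eta_l\operatorname{tr}(A_jX_{[e,t_0)})$, with a separate pointer for each candidate.
4. When a dyadic subinterval $J$ of the block ends, estimate $\eta_l\operatorname{tr}(A_jX_J)$ in the same way, for all candidates whose decomposition uses $J$.
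5. At step $t$, add the estimates for each candidate $(j,t)$ and test (C.1).

**Correctness.** Conditioned on $w_{l,t_0}$, the number of pairs $(j,t)$ in the block with $U_{l,t}(j)\le6w_{l,t_0}(j)$ has mean and variance at most $6q/\Gamma$. By Chebyshev's inequality, it exceeds $q$ with probability at most $24/(\Gamma q)$. Summed over all blocks of a phase, this is $O(L/\Gamma^2)$.

Outside this event, the promise of Lemma B.6 holds, since $2e<6$. There are at most $q$ candidates, and they include every pair satisfying (C.2). Lemma B.4 supplies independent Gaussian errors for them.

We can therefore couple the algorithm with rule (C.1) so that they produce identical sets $S_t$. Drawing some of the randomness early does not change those sets. Theorem A.2 and a union bound give success probability at least $0.96$.

**Cost.** We have $q=\tilde O(\tau\beta)$, $\sqrt q=\tilde O(\beta)$ and $\tau\le\beta$.

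- Quantum minimum finding [26], amplified and then uncomputed, gives $u_j$ in time $\mathcal T_c=\tilde O(\sqrt q)$. Step 1 therefore costs $\tilde O(\tau\beta W)$.
- The estimates in steps 2 and 3 cost $\tilde O(\tau\beta W)$.
- Finding the candidate times by repeated Grover search costs $\tilde O(q^{3/2})=\tilde O(\tau\beta W)$.
- In step 4, an interval $J$ has scale $\eta_l|J|$, and $\eta_l\sqrt q\le1$. It costs $\tilde O(|J|W)$ plus $\tilde O(1)$ per candidate served. The total is $\tilde O(qW)=\tilde O(\tau\beta W)$.

Including its catalyst, a level-$l$ block thus costs $\tilde O(b^l\beta W)$. There are $b^{L-l+1}$ such blocks, so a phase costs $\tilde O(b\beta^2W)$. The $K$ trace estimates in Algorithm 1 add $\tilde O(KW)$, by Lemma B.4 with $A_0=I$. There are $O(\log 2n)$ phases, and $b=\tilde O(\epsilon^{-\gamma})$. This proves the bound.

**The output.** The $\tilde O(K)$ samples determine either kind of output. To prepare $X$, select $(t,l)$ in uniform superposition and apply $R_{l,t}G_{l,t}^{1/2}$ to half of a maximally entangled state. This takes time $\tilde O(\beta)$. The success amplitude is $\tilde\Omega(n^{-1/2})$, because $\operatorname{tr}X_{[0,K)}\ge K\mu_{L+1}/8$. Amplitude amplification completes the preparation. ∎

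**Remark.** If each catalyst is stored as a sorted list of occupied modes, the whole computation uses $\tilde O(\operatorname{poly}(1/\epsilon))$ qubits. Scanning this memory replaces random access, at the overhead stated in Section 1.1.

### C.2 Lower bound for quantum SDP solvers

We encode a composed Boolean function in the constraints, as was done for linear programs in [3]. Write $Q_\rho$ for quantum query complexity with error $\rho$. We use two known results.

- The general adversary bound is a lower bound on $Q_{1/4}$ up to a constant factor. For a composition of possibly partial Boolean functions, it is at least the product of their adversary bounds [27].
- The strong direct product theorem [28, Theorem 1.1]: for $2/3\le\delta\le1$, computing $d$ independent instances of $f$ satisfies
$$Q_{1-\delta^{d/2}}(f^{(d)})\ge\frac{d\ln(3\delta/2)}{8000}\,Q_{1/4}(f).$$

**Theorem C.3.** *There is a constant $C$ with the following property. Suppose $s\ge C$, $\epsilon\le1/C$, $m\ge C/\epsilon^2$ and $n\ge Cs/\epsilon^3$. Any algorithm that outputs a certificate with probability at least $0.96$ whenever $\mathcal S_\epsilon=\emptyset$ makes $\Omega(\sqrt{sm}/\epsilon^2)$ queries to Oracle 1.*

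*Proof.* Fix a small constant $\zeta>0$. Take an odd $\ell=\Theta(\zeta/\epsilon)$ and put $d=\lfloor\ell^2/(1-\zeta)^2\rfloor$. Take an even $N=\Theta(m/d)$ and an integer $r=\Theta(s)$.

Let $\mathrm{HALF}_N$ decide which half of a weight-one $N$-bit string contains the one. Let $\mathrm{GAP}_\ell$ decide whether $\ell$ signs sum to $+1$ or to $-1$. Their standard adversary bounds are $\Omega(\sqrt N)$ and $\Omega(\ell)$. Hence
$$f=\mathrm{HALF}_N\circ\mathrm{GAP}_\ell\circ\mathrm{HALF}_{2r}\qquad\text{has}\qquad Q_{1/4}(f)=\Omega(\ell\sqrt{Nr}).$$

*The instance.* Given $d$ inputs to $f$, index the constraints by $j=(g,i)\in[d]\times[N]$. The $k$th inner string of $j$ encodes a sign $x_{j,k}$, given by the half containing its one. It also encodes a position $\pi_{j,k}\in\mathbb Z_r$ within that half. In each group $g$, exactly one index has $\sum_kx_{j,k}=1$; call it *marked*. First rotate the coordinates $k$ by an independent random amount in each group. This preserves the values of $f$.

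Let $S$ be the cyclic shift on $\mathbb C^r$, and define
$$B_j=\sum_kx_{j,k}|k\rangle\langle k|\otimes S^{\pi_{j,k}}.$$
Let $u$ be the uniform unit vector in $\mathbb C^\ell\otimes\mathbb C^r$. Choose an $O(r)$-sparse matrix $\Delta$ with $\|\Delta\|=O(1)$, $\Delta u=0$ and $\Delta\succeq3(I-uu^\dagger)$. A scaled sum of a constant-degree expander Laplacian on $[\ell]$ and the normalized complete-graph Laplacian on $\mathbb Z_r$ will do.

On $\mathbb C^{\ell r}\otimes\mathbb C^{d+1}$, set $a_j=0$ and
$$cA_j=(B_j+\Delta)\otimes I+I\otimes(|0\rangle\langle g|+|g\rangle\langle0|),$$
where the constant $c$ ensures $\|A_j\|\le1$. Pad the dimension with identity blocks and the constraint list with zero matrices. The position oracle can be chosen independently of the input, and an entry query costs $O(1)$ input queries.

For a probability vector $y$, let $\bar y\in\mathbb R^d$ list its group totals, and let $B(y)=\sum_jy_jB_j$. Before padding,
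$$c\,\lambda_{\min}\Big(\sum_jy_jA_j\Big)=\lambda_{\min}(B(y)+\Delta)-\|\bar y\|_2.\tag{C.3}$$

*The instance is infeasible.* Let $y^*$ be uniform on the marked indices, and put $B=B(y^*)$. Then $\langle u,Bu\rangle=1/\ell$. The random rotations give $\mathbb E\|Bu\|^2\le\ell^{-2}+d^{-1}\le2\ell^{-2}$. So $\|Bu\|^2\le20/\ell^2$ with probability at least $0.9$.

For a unit vector $v$ whose component orthogonal to $u$ is $w$,
$$\langle v,(B+\Delta)v\rangle\ge\frac1\ell-2\|Bu\|\|w\|+\|w\|^2\ge\frac1\ell-\|Bu\|^2.$$
At $y^*$, the quantity (C.3) is therefore at least $1/\ell-20/\ell^2-1/\sqrt d\ge\zeta/(2\ell)$. We choose the constant in $\ell$ so that this exceeds $c\epsilon$. Then $\mathcal S_\epsilon=\emptyset$.

*A certificate reveals most marked indices.* Drop the padding constraints from a certificate $y$ and normalize it. Let $p$ be its mass on marked indices. Testing (C.3) with $u$ gives
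$$1\le\sqrt d\,\|\bar y\|_2<\frac{\sqrt d\,(2p-1)}\ell\le\frac{2p-1}{1-\zeta}.$$
Hence $p>1-\zeta/2$, and
$$\|\bar y-\mathbf 1/d\|_1^2\le d\|\bar y\|_2^2-1=O(\zeta).$$
It follows that $\|y-y^*\|_1=O(\sqrt\zeta)$. A group whose heaviest index is unmarked contributes at least $1/d$ to this distance. For small $\zeta$, the heaviest indices thus give the correct value of $f$ in at least 99% of the groups.

Guess the set of wrong answers among the at most $2^{0.081d}$ possibilities. All $d$ values are then correct with probability at least $0.8\cdot2^{-0.081d}\ge(3/4)^{d/2}$. The direct product theorem shows that the number of queries is
$$\Omega\big(d\,\ell\sqrt{Nr}\big)=\Omega\big(\sqrt{sm}/\epsilon^2\big).\qquad∎$$

## D Reusable access to Gibbs states

**Theorem D.1.** *Let $H$ be Hermitian with $\operatorname{tr}e^{-H}\le1$, and let $K\ge3$. Suppose $H$ and its complex conjugate $\bar H$ have block-encodings of time $\tilde O(1)$ and normalization $\alpha\ge1$. In time $\tilde O(\alpha\sqrt{nK})$ one can prepare a catalyst with the following property.*

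*Let $D\succeq-I/4$ have a block-encoding of time $\tilde O(1)$ and normalization $\alpha'$, and put $R=(I+D)^{-1}$. Then $Re^{-H}R$ is accessible with*
$$\mathcal T_h=\tilde O(\alpha+\alpha'),\qquad\mathcal T_\ell=\tilde O\big((\alpha+\alpha')(1+\sqrt{n/K})\big).$$

### D.1 Filling a low-energy subspace

Consider $n$ fermionic modes with annihilation operators $a_x$. Store a set of occupied modes as a binary tree of counts, in memory initialized to zero. Insertion, deletion, rank and selection then take $\tilde O(1)$ gates. The rank also determines the fermionic sign.

We obtain block-encodings, of time $\tilde O(1)$ and normalization 1, of
$$C=\frac1{\sqrt n}\sum_xa_x^\dagger\otimes|x\rangle,\qquad V=\frac1{\sqrt N}\sum_xa_x\otimes|x\rangle,$$
where $V$ acts on $N$-particle states. For $C$, choose $x$ uniformly and insert it if it is vacant. For $V$, choose a rank uniformly, replace it by the occupied mode of that rank, and delete that mode.

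**Lemma D.2.** *For an integer $i\ge0$, one can prepare a state with a known number $N=\tilde O(e^i)$ of particles, in which every eigenmode of $H$ with energy at most $i+1$ is occupied. The time is $\tilde O(\alpha\sqrt{ne^i})$.*

*Proof.* Since $\operatorname{tr}e^{-H}\le1$, at most $e^{i+2}$ eigenvalues are at most $i+2$. Let $P$ be the least integer with $2^P>e^{i+2}$. For $0\le p\le P$, put
$$u_p=2^{P-p},\qquad\theta_p=i+2-p/P.$$
Starting from the vacuum, stage $p\ge1$ inserts $8u_p+\lambda$ particles. If this schedule would insert more than $n/2$ particles in total, simply occupy all $n$ modes. That meets the claimed bounds.

We maintain the invariant that, after stage $p$, fewer than $u_p$ modes of energy at most $\theta_p$ are vacant. It holds for $p=0$, and for $p=P$ it is the lemma.

In stage $p$, take a smooth step $f$ that equals 1 below $\theta_p$ and decreases to $\sqrt{u_p/n}$ at $\theta_{p-1}$, staying constant afterwards. Let $e_r$ be an eigenbasis of $H$, with energies $E_r$ and creation operators $b_r^\dagger$. Then
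$$Q=(I\otimes f(\bar H))\,C=\frac1{\sqrt n}\sum_rf(E_r)\,b_r^\dagger\otimes|\bar e_r\rangle.$$
The operator $Q^\dagger Q$ is diagonal in the occupation basis of the eigenmodes. With at most $n/2$ particles, its eigenvalues are
$$\frac1n\sum_{r\text{ vacant}}f(E_r)^2\ge\frac{u_p}{2n}.$$
By Fact B.1(c), its polar isometry takes time $\tilde O(\alpha\sqrt{n/u_p})$.

Apply this isometry and discard the last register. The vectors $\bar e_r$ are orthogonal, so the state remains a mixture of occupation states of the eigenmodes. The effect is to fill one vacant mode, chosen with probability proportional to $f(E_r)^2$.

Suppose at least $u_p$ vacancies remain at energies up to $\theta_p$. They have total weight at least $u_p$, while all modes above $\theta_{p-1}$ together have weight at most $u_p$. So with probability at least $1/2$, the insertion fills a mode of energy at most $\theta_{p-1}$. Fewer than $2u_p$ such modes were vacant when the stage began. By Chernoff's bound, $8u_p+\lambda$ insertions establish the invariant except with negligible probability.

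The total time is $\sum_p\tilde O(\alpha u_p\sqrt{n/u_p})=\tilde O(\alpha\sqrt{ne^i})$. ∎

### D.2 Proof of Theorem D.1

Let $p=\lceil\ln K\rceil$. For $0\le i\le p$, put
$$f_i(x)=\sin\Big(\frac\pi2\chi(2|x-i|-1)\Big),$$
except that $f_p(x)=1$ for $x\ge p$. Then $\sum_if_i(x)^2=1$ for $x\ge0$.

Set $F_i=e^{-H/2}f_i(H)$. Since $H\succeq0$, we have $e^{-H}=\sum_iF_i^2$. By Section B.1, $F_i$ has a block-encoding of time $\tilde O(\alpha)$ and normalization $\tilde O(e^{-i/2})$. By Fact B.1(c), $R$ has one of time $\tilde O(\alpha'+1)$ and constant normalization. Define
$$X^h=\sum_{i<p}RF_i^2R,\qquad X^\ell=RF_p^2R.$$

**Heavy part.** The catalyst consists of the states of Lemma D.2 for all $i<p$. Preparing them takes time $\tilde O(\alpha\sqrt{nK})$, and they do not depend on $D$.

Given $Y$, put $Z=F_iRYRF_i$. This operator is supported on modes of energy at most $i+1$, which are all occupied in the $i$th state. On that state, $b_r^\dagger b_{r'}$ acts as $\delta_{rr'}$ for any two such modes. Therefore
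$$N\,V^\dagger(I\otimes Z)V=\sum_{r,r'}\langle e_r|Z|e_{r'}\rangle\,b_r^\dagger b_{r'}$$
acts on it as the scalar $\operatorname{tr}Z=\operatorname{tr}(RF_i^2R\,Y)$.

The left side has a block-encoding with normalization $N\cdot\tilde O(e^{-i})=\tilde O(1)$. It takes time $\tilde O(\alpha+\alpha')$ and one use of $Y$. A linear combination over $i$ gives the heavy circuit of Definition B.2. We rescale so that its normalization is some $\kappa\ge8$.

**Light part.** Apply $RF_p$ to half of a maximally entangled state. This block-encodes the vector
$$v=\sum_xRF_p|x\rangle\otimes|x\rangle$$
with normalization $\tilde O(\sqrt{n/K})$. Its reduced operator on the first register is $X^\ell$, and $\|v\|\le4/3$. By Fact B.1(b), $\tilde O(1+\sqrt{n/K})$ uses prepare a pure state whose flagged component is $v/\sqrt\kappa$. This is the required state $\psi$. ∎
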